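\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Variable Smoothing\\ with Non-Euclidean Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Najar's any-time convergence theorem for MELMO, a method for $\min_x f(x)+g(Tx)$ that applies a linear minimization oracle to a Moreau-smoothed objective. The known proof uses the Lipschitz continuity of the envelope's gradient to control each step, and a separate comparison lemma to control the change of smoothing parameter. We control both at once by evaluating the minimum that defines the next envelope at a single test point. The computation takes two lines and uses only that $g$ is Lipschitz. It gives the theorem in full, and shows that the rates hold without weak convexity and without an upper bound on the smoothing parameter. The horizon-dependent and epoch-wise guarantees follow from the same inequality.
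\end{abstract}

\section{Introduction}

Many estimation problems in learning and imaging combine a smooth loss with a non-smooth penalty. They can be written as
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\R^n} F(x)=f(x)+g(Tx),
\end{equation}
with $\nabla f$ Lipschitz, $g\colon\R^m\to\R$ Lipschitz, and $T\colon\R^n\to\R^m$ linear. Common penalties are the $\ell_1$ norm and its non-convex relatives, such as MCP, SCAD and the capped $\ell_1$ norm.

Najar~\cite{najar} introduced MELMO (Moreau Envelope Smoothing with Linear Minimization Oracles) for~\eqref{eq:P} with weakly convex $g$. Iteration $k$ replaces $g$ by its Moreau envelope with parameter $\beta_k=\beta k^{-q}$. It then takes a step of size $\gamma_k=\gamma k^{-p}$ in a direction supplied by a possibly inexact linear minimization oracle (LMO) for a chosen norm. The main theorem~\cite[Theorem~3]{najar} bounds the best smoothed gradient among $k$ iterates by $\bigO(k^{\max\{p-1,-p,q-p\}})$. For surjective $T$, it also bounds a stationarity measure of~\eqref{eq:P} by $\bigO(k^{\max\{p-1,-p,q-p,-q\}})$.

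Each iteration changes both the point and the objective. The proof in~\cite{najar} treats these changes separately, through the regularity theory of Moreau envelopes of weakly convex functions. We instead write the envelope as
\[
g^{a}(y)=\min_{u}\Big\{g(y-au)+\frac a2\|u\|_2^2\Big\}
\]
and keep the minimizing $u$ fixed while $y$ and $a$ move.

Our contributions are the following.
\begin{itemize}
\item We prove~\cite[Theorem~3]{najar} from this one substitution (Lemma~\ref{lem:key}) and one summation. No result about Moreau envelopes is imported.
\item The proof needs fewer hypotheses (Theorem~\ref{thm:main}). The condition $p\ne1/2$ is dropped. Weak convexity and the restriction on $\beta$ serve only to identify the vector passed to the oracle as a gradient.
\item The horizon-dependent rate and both epoch-wise complexities of~\cite{najar} follow by inserting their schedules into the same inequality.
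\end{itemize}

\subsection{Related Work}

\subsubsection{Non-Euclidean Methods}
LMOs go back to the Frank--Wolfe method~\cite{fw}, and oracles over norm balls underlie recent optimizers such as Scion~\cite{scion}. The inexact oracle used in~\cite{najar} and here, together with the elementary estimates~\eqref{eq:lmo}, comes from Shulgin et al.~\cite{shulgin}. Silveti-Falls, Molinari and Woodstock~\cite{frames} combine an LMO with Moreau smoothing for constrained non-convex problems. They too use one lemma for the step and another for the change of parameter.

\subsubsection{Non-smooth Optimization}
The only earlier proof of the MELMO rates that we know is that of~\cite{najar}, which adapts the Euclidean analysis of B\"ohm and Wright~\cite{bw}. We keep three devices from these two papers: telescoping the smoothed objective values, selecting an iterate from the second half of the run, and correcting that iterate with the pseudoinverse of $T$.

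Two special cases of Lemma~\ref{lem:key} are well known. For a fixed parameter it expresses the semiconcavity of Moreau envelopes~\cite[Example~10.32]{rw}, which has been used for subgradient methods in~\cite{acpt}. For a fixed point and convex $g$, Bo\c t and B\"ohm~\cite{bb} derive it by conjugacy. Moreover, $g^a(y)$ is the Hopf--Lax formula at time $a$. Proving semiconcavity and Lipschitz dependence on time by inserting test points is classical in that setting~\cite[Section~3.3]{evans}, and we borrow the idea from there.

Rates without weak convexity are known for other algorithms. Zhang, Marumo, Pong and Takeda~\cite{sdcam} obtain an $\bigO(\epsilon^{-3})$ complexity for Lipschitz outer functions with a Euclidean backtracking method that works with a rescaled envelope. Their descent estimate keeps the proximal point fixed; Remark~\ref{rem:test} explains why we move it.

\section{Notation \& Preliminaries}

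We write $\|\cdot\|$ for an arbitrary norm on $\R^n$, $\|\cdot\|_*$ for its dual, and $\|\cdot\|_2$ for the Euclidean norm. Constants in $\bigO(\cdot)$ do not depend on the iteration count, the horizon or the tolerance.

\subsection{Function Classes}

Throughout, $f$ is $L_{\nabla f}$-smooth, meaning that $\|\nabla f(x)-\nabla f(x')\|_*\le L_{\nabla f}\|x-x'\|$ for all $x,x'$. Integration along a segment gives
\begin{equation}\label{eq:f}
f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac{L_{\nabla f}}2\|s\|^2 .
\end{equation}
The function $g$ is always $L_g$-Lipschitz for $\|\cdot\|_2$. It is called $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|_2^2$ is convex; we assume this only where stated.

\subsection{The Moreau Envelope and Proximal Points}

\begin{definition}[Moreau envelope]
For $a>0$ and $y\in\R^m$, let
\[
g^a(y)=\min_{w\in\R^m}\Big\{g(w)+\frac1{2a}\|y-w\|_2^2\Big\}.
\]
Any minimizer is a \emph{proximal point of $ag$ at $y$}.
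\end{definition}

A minimizer exists because the function in braces is continuous and coercive. By definition, $g^a\le g^b\le g$ whenever $0<b\le a$. The analysis rests on the following estimate.

\begin{lemma}[Joint change of point and parameter]\label{lem:key}
Let $z=y-au$ be a proximal point of $ag$ at $y$. For all $h\in\R^m$ and $0<b\le a$,
\[
g^b(y+h)\le g^a(y)+\langle u,h\rangle+\frac{\|h\|_2^2}{2b}+(a-b)\frac{L_g^2}2 .
\]
\end{lemma}

\begin{proof}
Use the test point $w=y-bu$ in the minimum defining $g^b(y+h)$:
\begin{align*}
g^b(y+h)-g^a(y)
&\le g(y-bu)-g(y-au)+\frac{\|bu+h\|_2^2}{2b}-\frac a2\|u\|_2^2\\
&\le (a-b)\Big(L_g\|u\|_2-\frac12\|u\|_2^2\Big)+\langle u,h\rangle+\frac{\|h\|_2^2}{2b}.
\end{align*}
Finally, $L_gt-t^2/2\le L_g^2/2$ for every real $t$.
\end{proof}

\begin{remark}\label{rem:test}
The more obvious test point $w=z$ would give the linear term $\frac ab\langle u,h\rangle$, which does not match the vector that MELMO passes to its oracle. Keeping $u$ fixed gives exactly $\langle u,h\rangle$, and the additional term $(a-b)L_g^2/2$ telescopes.
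\end{remark}

The next lemma contains two standard facts, which interpret $u$ as a subgradient and as a gradient. They play no part in the descent argument. For completeness, we prove them in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:standard}
Let $z=y-au$ be a proximal point of $ag$ at $y$, and let $\partial g$ be the Fr\'echet subdifferential.
\begin{enumerate}
\item[(i)] We have $u\in\partial g(z)$ and $\|u\|_2\le L_g$.
\item[(ii)] If $g$ is $\rho$-weakly convex and $a\rho<1$, then $z$ is unique and $g^a$ is differentiable at $y$, with $\nabla g^a(y)=u$.
\end{enumerate}
\end{lemma}

\subsection{Linear Minimization Oracle}

\begin{definition}[$\delta$-inexact LMO]
Let $0\le\delta<1$. Given $v\in\R^n$, a $\delta$-inexact LMO returns a vector $\widetilde d=\widetilde{\mathrm{lmo}}(v)$ with $\|\widetilde d-d\|\le\delta$ for some minimizer $d$ of $\langle v,\cdot\rangle$ on the unit ball of $\|\cdot\|$.
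\end{definition}

Since $\langle v,d\rangle=-\|v\|_*$ and $\langle v,\widetilde d-d\rangle\le\delta\|v\|_*$, the output satisfies
\begin{equation}\label{eq:lmo}
\langle v,\widetilde d\rangle\le-(1-\delta)\|v\|_*,
\qquad
\|\widetilde d\|\le1+\delta\le2 .
\end{equation}

\subsection{Stationarity Measures}

Let $z=Tx-au$ be a proximal point of $ag$ at $Tx$. Following~\cite{najar}, we call $(x,z)$ an \emph{$\epsilon$-proxy certificate} if both $\|\nabla f(x)+T^*u\|_*$ and the proximal gap $\|Tx-z\|_2$ are at most $\epsilon$. Stationarity for~\eqref{eq:P} itself is measured by
\[
S(x)=\dist\big(-\nabla f(x),\,T^*\partial g(Tx)\big).
\]
We take this distance in $\|\cdot\|_*$. Any other norm changes it by at most a constant factor.

\section{MELMO}

Algorithm~\ref{alg} states Najar's method in terms of proximal points. We write $F_k=f+g^{\beta_k}\circ T$. Under the hypotheses of~\cite{najar}, $g$ is $\rho$-weakly convex and $\beta_k\rho\le1/2$. Lemma~\ref{lem:standard}(ii) then gives
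\begin{equation}\label{eq:ident}
z_k=\operatorname{prox}_{\beta_kg}(Tx_k),\qquad \varphi_k=\nabla F_k(x_k),
\end{equation}
so the iterates are exactly those of~\cite[Algorithm~1]{najar}. For other $g$, any choice of proximal point is allowed.

\begin{algorithm}[ht]
\caption{MELMO~\cite{najar}}\label{alg}
\begin{algorithmic}
\Require $x_1\in\R^n$, positive sequences $(\beta_k)$ and $(\gamma_k)$, a $\delta$-inexact LMO
\For{$k=1,2,\dots$}
\State $z_k\gets$ a proximal point of $\beta_kg$ at $Tx_k$
\State $u_k\gets(Tx_k-z_k)/\beta_k$ and $\varphi_k\gets\nabla f(x_k)+T^*u_k$
\State $\widetilde d_k\gets\widetilde{\mathrm{lmo}}(\varphi_k)$ and $x_{k+1}\gets x_k+\gamma_k\widetilde d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

When $T$ is surjective, let $\sigma_{\min}(T)>0$ be its smallest singular value and put
\[
\tilde x_i=x_i+T^*(TT^*)^{-1}(z_i-Tx_i).
\]

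\begin{theorem}[Any-time rate for power schedules]\label{thm:main}
Let $f$ be $L_{\nabla f}$-smooth, $g$ be $L_g$-Lipschitz and $T$ be linear. Let $\beta,\gamma>0$ and assume $\inf(f+g^\beta\circ T)>-\infty$. Run Algorithm~\ref{alg} with $\delta\in[0,1)$, $\beta_k=\beta k^{-q}$ and $\gamma_k=\gamma k^{-p}$, where $0<q<p<1$ and $2p-q\ne1$. For $k\ge1$, let $j$ minimize $\|\varphi_j\|_*$ over $k/2<j\le k$. Then
\[
\|\varphi_j\|_*=\bigO\big(k^{\max\{p-1,\,q-p\}}\big).
\]
If $T$ is surjective, then $T\tilde x_i=z_i$ and $\|\tilde x_i-x_i\|_2\le\sigma_{\min}(T)^{-1}\beta L_g\,i^{-q}$ for every $i$, and the same index $j$ satisfies
\[
\dist\big(-\nabla f(\tilde x_j),\,T^*\partial g(T\tilde x_j)\big)=\bigO\big(k^{\max\{p-1,\,q-p,\,-q\}}\big).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.

By~\eqref{eq:ident}, Theorem~\ref{thm:main} contains~\cite[Theorem~3]{najar} and its convex version~\cite[Corollary~6]{najar}. The additional exponent $-p$ listed there is redundant, since $-p<q-p$. In particular, $(p,q)=(7/12,1/3)$ gives $\bigO(k^{-1/4})$ in both bounds, and $(p,q)=(2/3,1/4)$ gives $\bigO(k^{-1/3})$ in the first and $\bigO(k^{-1/4})$ in the second.

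The same argument gives~\cite[Theorem~7]{najar}.

\begin{corollary}[Horizon-dependent rate]\label{cor:horizon}
With $f,g,T,\beta,\gamma,\delta$ as in Theorem~\ref{thm:main}, fix an integer $K\ge1$ and use the constant schedules $\beta_k=\beta K^{-1/3}$ and $\gamma_k=\gamma K^{-2/3}$. Then some $j\le K$ satisfies $\|\varphi_j\|_*=\bigO(K^{-1/3})$ and, if $T$ is surjective, $S(\tilde x_j)=\bigO(K^{-1/3})$.
\end{corollary}

\subsection{Epoch-wise certification}

The epoch-wise method~\cite[Algorithm~2]{najar} groups the steps $2^l\le k<2^{l+1}$ into epoch $l$ and inspects each new iterate $x_{k+1}$. When $\|\varphi_{k+1}\|_*$ is the smallest value inspected so far in the epoch, it tests whether $(x_{k+1},z_{k+1})$ is an $\epsilon$-proxy certificate, and stops if so. We recover~\cite[Theorem~8 and Proposition~9]{najar}.

\begin{corollary}[Certificate complexity]\label{cor:epoch}
Let $f,g,T,\beta,\gamma,\delta$ be as in Theorem~\ref{thm:main}, and let $0<\epsilon\le1$.
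\begin{enumerate}
\item[(i)] With $\beta_k=\beta k^{-1/4}$ and $\gamma_k=\gamma k^{-2/3}$, the epoch-wise method stops within $\bigO(\epsilon^{-4})$ steps.
\item[(ii)] Suppose that epoch $l$ restarts from a point where $F\le F(x_1)$ and uses the constant parameters $\beta2^{-(l+1)/3}$ and $\gamma2^{-2(l+1)/3}$ for all its steps and tests. Then the method stops within $\bigO(\epsilon^{-3})$ steps.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion}

The one-step inequality in~\cite{najar} depends on three imported results about weakly convex functions: the Lipschitz continuity of $\nabla g^\beta$, a bound on $\|\nabla g^\beta\|_2$, and a comparison between two envelopes (see~\cite[Lemmas~3.1, 3.3 and~4.1]{bw}). Further lemmas carry the smoothness through $T$ and the change of norm, derive descent at a fixed parameter, and then change the parameter. Lemma~\ref{lem:key} replaces this whole chain. Choosing the index in the second half of the run from the outset also gives both rates from one estimate, with a single integral comparison in place of a four-case summation lemma.

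The smoothness of the envelope is not needed even implicitly. For the capped penalty $g(y)=\min\{|y|,1\}$, the envelope $g^\beta$ is the minimum of a Huber function and the constant $1$. It has kinks for every $\beta>0$, yet Theorem~\ref{thm:main} applies with the same exponents.

We have not improved the exponents of~\cite{najar}. On the excluded line $2p-q=1$, the integral in Appendix~\ref{app:main} equals $\log k$, and the proof gives $\|\varphi_j\|_*=\bigO(k^{p-1}\log k)$ for $k\ge2$.

\begin{thebibliography}{99}

\bibitem{najar}
F.~Najar. Variable smoothing for weakly convex problems with non-Euclidean directions. arXiv:2608.04584, 2026.

\bibitem{fw}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3, 95--110, 1956.

\bibitem{scion}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls and V.~Cevher. Training deep learning models with norm-constrained LMOs. \emph{International Conference on Machine Learning}, 2025.

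\bibitem{shulgin}
E.~Shulgin, S.~AlRashed, F.~Orabona and P.~Richt\'arik. Beyond the ideal: analyzing the inexact Muon update. arXiv:2510.19933, 2025.

\bibitem{frames}
A.~Silveti-Falls, C.~Molinari and Z.~Woodstock. Frank--Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems. arXiv:2606.00853, 2026.

\bibitem{bw}
A.~B\"ohm and S.~J. Wright. Variable smoothing for weakly convex composite functions. \emph{Journal of Optimization Theory and Applications} 188, 628--649, 2021. arXiv:2003.07612.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{acpt}
F.~J. Arag\'on-Artacho, R.~Campoy, P.~P\'erez-Aros and D.~Torregrosa-Bel\'en. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341, 2025.

\bibitem{bb}
R.~I. Bo\c t and A.~B\"ohm. Variable smoothing for convex optimization problems using stochastic gradients. arXiv:1905.06553, 2019.

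\bibitem{evans}
L.~C. Evans. \emph{Partial Differential Equations}, 2nd edition. American Mathematical Society, 2010.

\bibitem{sdcam}
H.~Zhang, N.~Marumo, T.~K. Pong and A.~Takeda. Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond. arXiv:2512.24059.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(i) Comparing the minimizer $z$ with $z+h$ gives
\[
g(z+h)\ge g(z)+\langle u,h\rangle-\frac{\|h\|_2^2}{2a},
\]
so $u\in\partial g(z)$. Taking $h=tu$ and letting $t\downarrow0$ gives $\|u\|_2^2\le L_g\|u\|_2$.

(ii) The function minimized by $z$ is $\mu$-strongly convex with $\mu=1/a-\rho>0$. Hence $z$ is unique and, for all $w$ and $h$,
\begin{align*}
g(w)+\frac{\|y+h-w\|_2^2}{2a}
&\ge g^a(y)+\frac\mu2\|z-w\|_2^2+\Big\langle u+\frac{z-w}a,\,h\Big\rangle\\
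&\ge g^a(y)+\langle u,h\rangle-\frac{\|h\|_2^2}{2\mu a^2}.
\end{align*}
Minimize over $w$. Together with Lemma~\ref{lem:key} for $b=a$, this gives $g^a(y+h)=g^a(y)+\langle u,h\rangle+\bigO(\|h\|_2^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Set
\[
\tau=\max_{\|x\|\le1}\|Tx\|_2,\qquad
M=2(\beta L_{\nabla f}+\tau^2),\qquad
\Delta=F(x_1)-\inf(f+g^\beta\circ T)+\frac{\beta L_g^2}2 .
\]
Apply Lemma~\ref{lem:key} with $(y,h,a,b)=(Tx_i,\gamma_iT\widetilde d_i,\beta_i,\beta_{i+1})$, and add~\eqref{eq:f} with $(x,s)=(x_i,\gamma_i\widetilde d_i)$. The linear terms sum to $\gamma_i\langle\varphi_i,\widetilde d_i\rangle$, so~\eqref{eq:lmo} and $\beta_{i+1}\le\beta$ give
\[
F_{i+1}(x_{i+1})\le F_i(x_i)-(1-\delta)\gamma_i\|\varphi_i\|_*+M\frac{\gamma_i^2}{\beta_{i+1}}+(\beta_i-\beta_{i+1})\frac{L_g^2}2 .
\]
Sum over $i\le k$, using $F_1\le F$ and $F_{k+1}\ge f+g^\beta\circ T$. There are at least $k/2$ indices $i$ in $(k/2,k]$, and each has $\gamma_i\|\varphi_i\|_*\ge\gamma_k\|\varphi_j\|_*$. Therefore
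\begin{equation}\label{eq:master}
\frac{1-\delta}2\,k\gamma_k\,\|\varphi_j\|_*\le\Delta+M\sum_{i=1}^k\frac{\gamma_i^2}{\beta_{i+1}} .
\end{equation}
Here $k\gamma_k=\gamma k^{1-p}$ and $\gamma_i^2/\beta_{i+1}\le(2\gamma^2/\beta)\,i^{q-2p}$. Since $q-2p$ is negative and differs from $-1$,
\[
\sum_{i=1}^k i^{q-2p}\le1+\int_1^kt^{q-2p}\,dt=\bigO\big(1+k^{1+q-2p}\big).
\]
Thus $\|\varphi_j\|_*=\bigO(k^{p-1}+k^{q-p})$, which is the first bound.

Now let $T$ be surjective. The map $T^*(TT^*)^{-1}$ is a right inverse of $T$ with Euclidean operator norm $\sigma_{\min}(T)^{-1}$. So $T\tilde x_i=z_i$, and Lemma~\ref{lem:standard}(i) gives, for every $i$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
\|\tilde x_i-x_i\|_2\le\sigma_{\min}(T)^{-1}\beta_iL_g,\\
S(\tilde x_i)\le\|\nabla f(\tilde x_i)+T^*u_i\|_*\le\|\varphi_i\|_*+L_{\nabla f}\|\tilde x_i-x_i\| .
\end{gathered}
\end{equation}
At $i=j>k/2$, the last term is $\bigO(k^{-q})$ by equivalence of norms. This is the second bound.
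\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:horizon} and~\ref{cor:epoch}}\label{app:cor}

In deriving~\eqref{eq:master} and~\eqref{eq:transfer}, we used only that the schedules are positive and nonincreasing, with $\beta_1\le\beta$. Both estimates therefore apply to the schedules below.

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
At $k=K$, inequality~\eqref{eq:master} reads
\[
\frac{1-\delta}2\,\gamma K^{1/3}\|\varphi_j\|_*\le\Delta+\frac{M\gamma^2}\beta .
\]
The bound on $S(\tilde x_j)$ follows from~\eqref{eq:transfer} with $\beta_j=\beta K^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epoch}]
Consider epoch $l\ge1$ and put $N=2^l$. Fewer than $2N$ steps have been taken when it ends. The inspected iterate with the smallest $\|\varphi\|_*$ is tested unless the method has already stopped. By Lemma~\ref{lem:standard}(i), its proximal gap is at most $L_g$ times its smoothing parameter.

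(i) The inspected indices are $N<j\le2N$. By Theorem~\ref{thm:main} with $k=2N$, the best of them has $\|\varphi_j\|_*=\bigO(N^{-1/3})$, and its gap is $\bigO(N^{-1/4})$. The test succeeds once $N$ exceeds a constant multiple of $\epsilon^{-4}$.

(ii) Regard the epoch as a new run, indexed from $1$. The restart rule ensures that $\Delta$ does not increase. Inequality~\eqref{eq:master} with $k=N$ then gives $\|\varphi_j\|_*=\bigO(N^{-1/3})$ at an index $j>N/2\ge1$. This is not the starting point, so it is inspected. All gaps in the epoch are $\bigO(N^{-1/3})$, and the test succeeds once $N$ exceeds a constant multiple of $\epsilon^{-3}$.
\end{proof}

\end{document}
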